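# Limits to posterior normality in high-dimensional linear models with a varying error density

Claude

*Autonomous unpublished manuscript*

We study the tail of the posterior distribution in a linear model whose dimension $p$ and known error density may both change with the sample size $n$. For Gaussian regressors, a flat prior, uniformly smooth log-densities and $p\to\infty$ with $p=o(n)$, we find the critical dimension for posterior concentration with its exact constant, under a mild bound on the spread of the errors. It is determined by the relative entropy between the error density and its Gaussian convolutions. Below it, the posterior contracts at the parametric rate, and is asymptotically normal if also $p^2/n\to0$. Above it, the posterior leaves every bounded neighbourhood of the true value. We also construct models in which the posterior is asymptotically normal but its centre is hard to compute. In one, no polynomial-time estimator improves uniformly on least squares by a constant factor, assuming the hardness of continuous learning with errors. In another, which meets the assumptions of Ghosal (1999), the centre cannot be found in polynomial time unless NP = RP.

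*Keywords:* computational lower bound; critical dimension; linear model; normal approximation; posterior consistency

## 1. Introduction

Suppose that we observe

$$y_i=\mathbf x_i^{\mathrm T}\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\boldsymbol\beta\in\mathbb R^p$ is unknown and the errors are independent with a known density $f$. Ghosal (1999) studied the normal approximation to the posterior in this model, allowing both $p$ and $f$ to depend on $n$. He required a bounded regression function and, for typical designs, $p^4\log p=o(n)$. He raised two matters that concern the likelihood far from the true value. The first was that distant parameter values might receive substantial posterior mass because of their volume. The second, in his Remark 2.2, was that using the approximation requires an estimator of its centre. None was readily available, and the necessary rate for the maximum-likelihood estimator (MLE) was unknown.

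Later work has mostly sharpened the analysis near the true value. Bontemps (2011) treated normal errors, and Panov and Spokoiny (2015) treated general smooth models under conditions of the type $p^3=o(n)$. Katsevich (2023a) reached $p^2=o(n)$ for generalized linear models, and Katsevich (2023b) showed that this order is in general necessary for the Laplace approximation. In these results the tail is controlled by concavity or by a global identifiability assumption, so they do not determine when it takes over.

We answer that question for Gaussian regressors. Let $D(r)$ be the relative entropy of $f$ with respect to its convolution with $N(0,r^2)$. For the flat prior on $\mathbb R^p$, and under the conditions of Section 2.1, the transition occurs at

$$p^*=n\inf_{r\ge e}\frac{D(r)}{\log r}.$$

Below $p^*$ both the posterior and the global MLE behave classically, and above it no estimator is uniformly consistent. Thus the tail is a real obstruction, but it is the same for Bayesian and frequentist methods. For a fixed density, $p^*$ is of order $n$. For a varying density, it can be any sequence that is large compared with $\log n$ and small compared with $n$, even though all local regularity constants remain bounded.

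The mechanism goes back to the threshold effect of Shannon (1949), and our converse uses the change of measure of Verdú and Han (1994). Barbier *et al.* (2019) found exact transitions for a fixed observation channel with $p$ proportional to $n$, and Reeves *et al.* (2019) did so for sparse regression with normal errors. Gupta *et al.* (2022) used Gaussian convolution to describe the finite-sample accuracy of location estimates. To our knowledge, the formula for $p^*$ is new.

We next ask when the centre can be computed. We take errors with a normal envelope of width $s$, modulated by a fixed periodic function. Such errors describe measurements that are accurate up to an unknown number of cycles, as in satellite positioning (Hassibi and Boyd 1998). When $p$ and $s$ are powers of $n$, the value $p^*$ is of order $n/\log n$. Under a standard lattice assumption, however, the computational transition occurs at $p=n^{1+o(1)}/s^2$. Beyond that point least squares is asymptotically minimax among polynomial-time estimators, including the constant, although its efficiency tends to zero. A second construction gives NP-hardness with a bounded regression function and $n$ an arbitrarily large power of $p$.

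Belloni and Chernozhukov (2009) proved that an approximately normal posterior can be sampled quickly from a suitable start. Bandeira *et al.* (2023) showed that local chains can fail from a cold start in nonlinear models. Our conditional bounds apply to all polynomial-time algorithms. The first rests on the continuous learning with errors problem of Bruna *et al.* (2021), which Song *et al.* (2021) applied to periodic link functions. The closest result for linear regression is that of Diakonikolas *et al.* (2025). For discrete Gaussian errors they obtained a statistical query lower bound corresponding to a sample size of order $p^{1/2}s^2$, up to logarithms. For our smooth errors the bound reaches the exponent of $ps^2$ and is matched by an algorithm. Their conjecture for errors with an atom is a different question and is not settled here. See also Compton and Schramm (2026) for computational barriers when the error law is unknown.

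Section 2 gives the assumptions and the theorems, and derives the theorems from a series of lemmas. The lemmas are proved in Section 3.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $L^1$ norm and $\varphi_r$ for the $N(0,r^2)$ density. The letters $c$ and $C$ denote positive constants, independent of $n$, which may change between occurrences. We use the standard Gaussian concentration, Bernstein and covering inequalities as given in Vershynin (2018).

## 2. Main results

### 2.1. Set-up and assumptions

Let $\mathbf X$ have rows $\mathbf x_i^{\mathrm T}$, and put $\mathbf A=\mathbf X^{\mathrm T}\mathbf X$ and $\delta_n=\|\mathbf A^{-1/2}\|$. Unless otherwise indicated, probabilities refer to a sequence of true values $\boldsymbol\beta_0$.

**(B1)** The density $f=f_n$ is positive and $h=\log f$ has three derivatives. For a constant $M\ge1$,

$$|h''|\le M,\qquad |h'''|\le M,\qquad \gamma:=\int (h')^2f=-\int h''f\ge 1/M .$$

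This covers the normal, logistic and Student densities. It implies Ghosal's condition (A1) with constants independent of $n$.

**(B2)** The $\mathbf x_i$ are independent $N(\mathbf 0,\mathbf I_p)$ vectors, independent of the errors. Moreover, $p\to\infty$ and $p/n\to0$.

**(B3)** The prior is Lebesgue measure on $\Theta=\{\|\boldsymbol\beta\|\le R\}$, where $3\le R=R_n\le\infty$, and $\|\boldsymbol\beta_0\|\le R/2$.

The posterior is almost surely proper even if $R=\infty$, because $f\le\|f'\|_1\le\gamma^{1/2}$ and $\mathbf X$ has rank $p$.

**(B4)** If $S=S_n$ is the larger of $3$ and a median of $1/f(\epsilon_1)$, then $\log\log\min(R,S)=o(p)$.

The number $S$ measures the spread of the errors. When $p\to\infty$, (B4) holds for every fixed $f$.

Define the likelihood ratio and the normalized score by

$$L(\mathbf b)=\prod_{i=1}^n\frac{f(\epsilon_i-\mathbf x_i^{\mathrm T}\mathbf b)}{f(\epsilon_i)},\qquad \boldsymbol\Delta=-\sum_{i=1}^n h'(\epsilon_i)\mathbf A^{-1/2}\mathbf x_i .$$

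Let $\Pi_n$ be the posterior, $\pi_n^*$ the posterior density of $\mathbf u=\mathbf A^{1/2}(\boldsymbol\beta-\boldsymbol\beta_0)$, and $\hat{\boldsymbol\beta}$ the MLE over the whole of $\Theta$. We consider two conclusions. The first is concentration:

$$\Pi_n(\|\mathbf u\|>B_np^{1/2})\to_p0\ \text{ whenever }B_n\to\infty,\qquad \|\mathbf A^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)\|^2=O_p(p).\tag{2.1}$$

The second is normality, together with the linearization sought in Ghosal's Remark 2.2:

$$\int|\pi_n^*(\mathbf u)-\phi(\mathbf u;\gamma^{-1}\boldsymbol\Delta,\gamma^{-1}\mathbf I)|\,\mathrm d\mathbf u\to_p0,\qquad \|\mathbf A^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)-\gamma^{-1}\boldsymbol\Delta\|\to_p0.\tag{2.2}$$

Here $\phi(\cdot;\boldsymbol\mu,\boldsymbol\Sigma)$ is the multivariate normal density. Finally, put

$$f_r=f*\varphi_r,\qquad D(r)=\int f\log\frac f{f_r},\qquad p^*=n\inf_{e\le r\le 2R,\ r<\infty}\frac{D(r)}{\log r}.\tag{2.3}$$

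Our examples use the densities

$$f^{(s)}(z)\propto\varphi_s(z)g(z),\qquad g(z)=\sum_{j\in\mathbb Z}\varphi_{1/4}(z+j).\tag{2.4}$$

The function $g$ is smooth, even, positive and of period one. We write $J=\int_0^1g\log g$, which is positive.

### 2.2. Statements of the results

Our principal result identifies $p^*$ as the critical dimension.

**Theorem 2.1.** *Assume* (B1)–(B4).

(a) *If $\limsup p/p^*<1$, then* (2.1) *holds. If in addition $p^2/n\to0$, then* (2.2) *holds.*

(b) *If $\liminf p/p^*>1$, there is $c>0$ such that*

$$\Pi_n(\|\boldsymbol\beta-\boldsymbol\beta_0\|\le e^{cn/p})\to_p0,$$

*and every estimator $\mathbf T$ satisfies*

$$\inf_{\|\boldsymbol\beta\|\le R/2}P_{\boldsymbol\beta}(\|\mathbf T-\boldsymbol\beta\|\le e^{cn/p})\to0.$$

**Corollary 2.1.** (a) *Under* (B1), *$p^*\ge cn/\log\min(R,S)$, where $c$ depends only on $M$.*

(b) *If $f=f^{(s)}$ and $\min(R,s)\to\infty$, then* (B1) *holds for large $n$, $S=O(s)$, and*

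$$p^*=\{1+o(1)\}\frac{Jn}{\log\min(R,s)}.$$

(c) *Assume* (B2) *and* (B3) *with $R=\infty$ and $\log n=o(p)$. Let $f=f^{(s)}$ with $s=\exp(\lambda Jn/p)$, where $\lambda>0$ is fixed. Then the conclusions of Theorem* 2.1(a) *hold if $\lambda<1$, and those of Theorem* 2.1(b) *hold if $\lambda>1$.*

We now turn to computation. Algorithms may be randomized and, as is customary for continuous problems, we disregard the rounding of real numbers.

In the *continuous learning with errors* (CLWE) problem of dimension $k$, an algorithm may request independent pairs $(\mathbf x,z)$ with $\mathbf x\sim N(\mathbf 0,\mathbf I_k)$. It must distinguish two cases. In the first, $z$ is uniform on $[0,1)$ and independent of $\mathbf x$. In the second, for a hidden unit vector $\mathbf w_0$,

$$z=k^{1/2}\mathbf x^{\mathrm T}\mathbf w_0+\zeta \pmod 1,\qquad \zeta\sim N(0,1/16)\text{ independent of }\mathbf x.\tag{2.5}$$

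In the normalization of Bruna *et al.* (2021), the frequency is $(2\pi k)^{1/2}\ge2k^{1/2}$ and the noise width is $(\pi/8)^{1/2}<1$. By their main theorem, a polynomial-time solution would give polynomial-time quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. It is a standard assumption that no such algorithms exist.

**Theorem 2.2.** *Fix $0<\alpha<1$ and $\nu>0$. Assume* (B2) *and* (B3) *with $p=\lceil n^\alpha\rceil$, $f=f^{(s)}$, $s=n^\nu$ and $R=n^{\nu+2}$. Put $\tau=s(p/n)^{1/2}$. Then* (2.1) *holds, and so does* (2.2) *if $\alpha<1/2$. The least-squares estimator $\tilde{\boldsymbol\beta}$ satisfies $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|/\tau\to_p1$.*

(a) *If $\alpha+2\nu<1$, then with probability tending to one, Fisher scoring started at $\tilde{\boldsymbol\beta}$ converges to $\hat{\boldsymbol\beta}$. Each step at least halves the error in the norm $\|\mathbf A^{1/2}\cdot\|$.*

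(b) *Let $\alpha+2\nu>1$. Suppose that a polynomial-time estimator $\mathbf T$ satisfies, for some $0<\kappa<1$ and all large $n$,*

$$\inf_{\|\boldsymbol\beta\|\le R/2}P_{\boldsymbol\beta}\{\|\mathbf T-\boldsymbol\beta\|\le(1-\kappa)\tau\}\ge\kappa.\tag{2.6}$$

*Then CLWE can be solved in polynomial time with error probability tending to zero.*

The regression function in Theorem 2.2 is unbounded. The next construction shows that boundedness does not remove the difficulty.

Fix an integer $q\ge4$. Let $\mathbf V$ be an integer matrix with $p$ columns and at most $p$ rows, such that the absolute values in each row sum to at most $5$. Form a design by repeating each coordinate vector of $\mathbb R^p$, and each row of $\mathbf V/20$, exactly $N=p^q$ times. Take $f=f^{(s)}$ with $s=n$, and the uniform prior on $\Theta=[-1,1]^p$. Call $(\mathbf V,\boldsymbol\beta_0)$ *admissible* if $\boldsymbol\beta_0\in\{-\frac12,\frac12\}^p$ and no other point of this set has the same image under $\mathbf V$.

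**Theorem 2.3.** (a) *Along every sequence of admissible pairs with $p\to\infty$, conditions* (A1)–(A4) *of Ghosal* (1999) *hold with constants independent of $n$, and* (2.1) *and* (2.2) *hold.*

(b) *Unless* NP = RP, *there is no polynomial-time estimator $\mathbf T(\mathbf X,\mathbf y)$ for which $P(\max_j|T_j-\beta_{0j}|<\frac12)$ is bounded away from zero over all admissible pairs with $p$ large. In particular, none has the linearization in* (2.2) *along every such sequence.*

The proofs are divided into six lemmas. The first describes the variables $\xi_i(r)=\log\{f(\epsilon_i)/f_r(\epsilon_i)\}$, whose mean is $D(r)$. Its constants do not depend on the spread of $f$.

**Lemma 2.1.** *Assume* (B1) *and fix $r_1>0$. There are $d,C>0$, depending only on $M$ and $r_1$, such that the following hold for $r\ge r_1$.*

(a) *$D(r)\ge d$.*

(b) *$\mathrm E\xi_1^2(r)\le CD(r)\log(e+r)$ and, for $0<\theta<1$,*

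$$P\Big\{\sum_{i=1}^n\xi_i(r)\le(1-\theta)nD(r)\Big\}\le\exp\Big\{-\frac{\theta^2nD(r)}{C\log(e+r)}\Big\}.$$

(c) *If $Z\sim N(0,1)$ is independent of $\epsilon_1$ and $0\le\rho\le r$, then*

$$\mathrm E\big[\log\{f_r(\epsilon_1)/f_r(\epsilon_1+\rho Z)\}\big]_+\le11\rho/r.$$

The second lemma bounds the tail integral throughout the subcritical range.

**Lemma 2.2.** *Assume* (B1)–(B4) *and $\limsup p/p^*<1$. For each $0<r_1<1$ there is $c>0$ such that, with probability tending to one,*

$$\int_{r_1\le\|\mathbf b\|\le2R}L(\mathbf b)\,\mathrm d\mathbf b\le n^{-p/2}e^{-cn}.$$

Near the true value we control the curvature through

$$\omega(r)=\sup_{\|\mathbf b\|\le r}\|\mathbf A^{-1/2}\nabla^2\log L(\mathbf b)\mathbf A^{-1/2}+\gamma\mathbf I\|.$$

**Lemma 2.3.** *Under* (B1) *and* (B2), *there is a constant $0<r_0<1$ such that $P\{\omega(r_0)\le\gamma/2\}\to1$. If $p^2/n\to0$, then $\omega(r)\le O_p(1)\{(p/n)^{1/2}+r\}$ uniformly in $r$.*

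The next lemma combines the central and tail estimates. Its last assertion uses Gaussian concentration to reach the order $p^2/n$, an idea taken from the work of Katsevich (2023a; 2023b).

**Lemma 2.4.** *Assume* (B1). *Let the design be independent of the errors, with $p\to\infty$ and $p\delta_n^2\to_p0$. Let the prior be flat on a set $\Theta$ containing the ball of fixed radius $r_0$ about $\boldsymbol\beta_0$. Put $\Gamma=\{\mathbf b\in\Theta-\boldsymbol\beta_0:\|\mathbf b\|>r_0\}$. Suppose that for each $B>0$, with probability tending to one,*

$$\omega(r_0)\le\gamma/2,\qquad\sup_\Gamma L<1,\qquad(\det\mathbf A)^{1/2}\int_\Gamma L\le e^{-Bp}.\tag{2.7}$$

*Then* (2.1) *holds. If also $p^{1/2}\omega(B\delta_np^{1/2})\to_p0$ for each $B$, then* (2.2) *holds.*

The fifth lemma converts observations modulo one into regression data.

**Lemma 2.5.** *In the setting of Theorem* 2.2, *fix $0<\kappa<1$ and put $\sigma=(1-\kappa/2)sn^{-1/2}$. Let $\mathbf X$, $\mathbf w\sim N(\mathbf 0,\sigma^2\mathbf I_p)$ and $\boldsymbol\zeta\sim N(\mathbf 0,\mathbf I_n/16)$ be independent, and put $\mathbf z=\mathbf X\mathbf w+\boldsymbol\zeta\pmod1$. There is a polynomial-time procedure which takes $(\mathbf X,\mathbf z)$ and returns $(\mathbf y,\boldsymbol\beta^\circ)$ with the following property. The law of $(\mathbf X,\mathbf y,\boldsymbol\beta^\circ+\mathbf w)$ is within $o(1)$ in total variation of the law of $(\mathbf X,\mathbf y,\boldsymbol\beta)$ in* (1.1), *with $\boldsymbol\beta$ uniform on $\{\|\boldsymbol\beta\|\le R/2\}$.*

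The last lemma supplies the estimates for the designs of Theorem 2.3.

**Lemma 2.6.** *Along admissible pairs with $p\to\infty$, we have $\omega(r)\le O_p\{(p/N)^{1/2}\}+Mr$ uniformly in $r$. For each fixed $r_0>0$ there is $c>0$ such that $P(\sup_\Gamma L\le e^{-cN})\to1$, where $\Gamma$ is as in Lemma* 2.4.

### 2.3. Proof of the main theorems

**Proof of Theorem 2.1.** (a) With probability tending to one, $n\mathbf I/2\le\mathbf A\le2n\mathbf I$. Take $r_0$ from Lemma 2.3 and apply Lemma 2.2 with $r_1=r_0/2$. Since $p=o(n)$, the first and third conditions in (2.7) follow.

For the second, note that if $\|\mathbf v\|^2\le p/n$, then

$$\log L(\mathbf b+\mathbf v)\ge\log L(\mathbf b)+\mathbf v^{\mathrm T}\nabla\log L(\mathbf b)-Mp.$$

The ball $\{\|\mathbf v\|^2\le p/n\}$ is symmetric and has volume at least $n^{-p/2}$. Jensen's inequality therefore gives

$$L(\mathbf b)\le e^{Mp}n^{p/2}\int_{\|\mathbf v\|^2\le p/n}L(\mathbf b+\mathbf v)\,\mathrm d\mathbf v.$$

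For $\mathbf b\in\Gamma$ and large $n$, the points $\mathbf b+\mathbf v$ lie in the region covered by Lemma 2.2. Hence $\sup_\Gamma L\le e^{Mp-cn}<1$ with probability tending to one. Lemma 2.4 now gives (2.1). If $p^2/n\to0$, Lemma 2.3 gives $p^{1/2}\omega(B\delta_np^{1/2})=O_p(pn^{-1/2})$, and (2.2) follows.

(b) There are a constant $0<\theta<1/4$ and finite $r=r_n\in[e,2R]$ such that, for large $n$,

$$dn\le nD(r)\le(1-4\theta)p\log r.\tag{2.8}$$

In particular, $r\ge e^{dn/p}\to\infty$. Put $a=r^{1-\theta}$ and $t=r^\theta$. Then $t\le a$, and $3a\le R/2$ for large $n$.

Let $P'$ be the law under which $\boldsymbol\beta$ is uniform on $\{\|\boldsymbol\beta\|\le a\}$ and the data follow (1.1). Under a second law $Q$, let $(\boldsymbol\beta,\mathbf X)$ have the same distribution, and let the $y_i$ be drawn from $f_r$ independently of each other and of $(\boldsymbol\beta,\mathbf X)$. Then

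$$\ell:=\log\frac{\mathrm dP'}{\mathrm dQ}=\sum_{i=1}^n\xi_i(r)+\sum_{i=1}^n\log\frac{f_r(\epsilon_i)}{f_r(\epsilon_i+\mathbf x_i^{\mathrm T}\boldsymbol\beta)}.$$

Under $P'$, by (2.8) and Lemma 2.1(b), the first sum has mean at most $(1-4\theta)p\log r$ and variance at most $Cp(\log r)^2$. By Lemma 2.1(c), the positive part of the second sum has mean at most $11nr^{-\theta}$, which is $o(p\log r)$ by (2.8). Since $p\to\infty$, it follows that

$$P'\{\ell>(1-3\theta)p\log r\}\to0.$$

Under $Q$, any estimator $\mathbf T$, randomized or not, is independent of $\boldsymbol\beta$. Therefore

$$P'(\|\mathbf T-\boldsymbol\beta\|\le t)\le o(1)+r^{(1-3\theta)p}(t/a)^p=o(1)+r^{-\theta p}\to0.\tag{2.9}$$

As $t\ge e^{\theta dn/p}$, this proves the assertion about estimators.

Now put $W(\rho)=\int_{\|\mathbf b\|\le\rho}L(\mathbf b)\,\mathrm d\mathbf b$, which is a function of the design and errors only. Let $\mathbf T$ be a draw from the density proportional to the likelihood on the ball of radius $2a$ about the origin. When $\|\boldsymbol\beta\|\le a$, this ball contains the ball of radius $t$ about $\boldsymbol\beta$ and lies inside the ball of radius $3a$ about $\boldsymbol\beta$. The left-hand side of (2.9) is thus at least $\mathrm E\{W(t)/W(3a)\}$. Since $\Theta$ contains the ball of radius $3a$ about $\boldsymbol\beta_0$,

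$$\Pi_n(\|\boldsymbol\beta-\boldsymbol\beta_0\|\le t)\le W(t)/W(3a)\to_p0.\qquad\square$$

**Proof of Corollary 2.1.** (a) For $r\le e^8S^2$, use $D(r)\ge d$. For larger $r$, the bound $f_r\le1/r$ shows that $\xi_1(r)\ge\log(r/S)$ with probability at least $1/2$. Also, $\mathrm E\xi_1(r)_-\le\mathrm Ee^{-\xi_1(r)}=1$. Hence $D(r)\ge\frac12\log(r/S)-1\ge\frac14\log r$ for such $r$.

(b) For a polynomial $U$ and a continuous function $\psi$ of period one,

$$\int U(z/s)\psi(z)\varphi_s(z)\,\mathrm dz\to\mathrm EU(Z)\int_0^1\psi\qquad(s\to\infty).$$

Consequently $\gamma\to\int_0^1(g')^2/g>0$, $\mathrm E\log g(\epsilon_1)\to J$, and the moments of $\epsilon_1/s$ converge to those of $Z\sim N(0,1)$. Since $h''=(\log g)''-s^{-2}$, condition (B1) follows. Since $f\ge c/s$ on $[-s,s]$, we also get $S=O(s)$.

Put $v^2=s^2+r^2$ and $m=\min(R,s)$. Completing the square gives

$$\frac{f_r(z)}{f(z)}=\frac{\varphi_v(z)\,\mathrm Eg(s^2z/v^2+srZ/v)}{\varphi_s(z)g(z)}.$$

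The expectation tends to one uniformly in $z$ and in $r\ge\log m$. Uniformly for these $r$, therefore,

$$D(r)=J+K(r/s)+o(1),\qquad K(x)=\tfrac12\log(1+x^2)-\frac{x^2}{2(1+x^2)}.$$

Here $K(x)\to0$ as $x\to0$, and $K(x)\ge\{\log(x/e)\}_+$. The choice $r=m/\log m$ gives the upper bound for $p^*$.

For the lower bound, $D(r)/\log r\ge d/\log\log m$ when $e\le r\le\log m$. When $\log m\le r\le\min(2R,es)$, the ratio is at least $\{J-o(1)\}/\log(em)$. When $es<r\le2R$, we have $m=s$, and for large $n$ the ratio is at least

$$\frac{J-o(1)+\log\{r/(es)\}}{\log(es)+\log\{r/(es)\}}\ge\frac{J-o(1)}{\log(es)}.$$

(c) By (b), $p/p^*\to\lambda$ and $\log\log S=O(\log n)=o(p)$. Theorem 2.1 applies. $\square$

**Proof of Theorem 2.2.** By Corollary 2.1(b), (B1) and (B4) hold and $p^*$ is of order $n/\log n$. Hence Theorem 2.1(a) applies.

Given the errors, $\mathbf X^{\mathrm T}\boldsymbol\epsilon$ is $N(\mathbf 0,\|\boldsymbol\epsilon\|^2\mathbf I)$. Moreover, $\|\boldsymbol\epsilon\|^2/(ns^2)\to_p1$ and $\|\mathbf A/n-\mathbf I\|\to_p0$. This proves the assertion about $\tilde{\boldsymbol\beta}-\boldsymbol\beta_0=\mathbf A^{-1}\mathbf X^{\mathrm T}\boldsymbol\epsilon$.

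(a) In the coordinates $\mathbf u$, Fisher scoring is the map

$$\mathbf u\mapsto\mathbf u+\gamma^{-1}\nabla_{\mathbf u}\log L(\mathbf A^{-1/2}\mathbf u).$$

With probability tending to one, it fixes the MLE and, by Lemma 2.3, its Jacobian has norm at most $1/2$ on $\{\|\mathbf u\|\le r_0/\delta_n\}$. In these coordinates the MLE and the starting point both have norm $O_p(sp^{1/2})=o_p(n^{1/2})$. The ball centred at the MLE and passing through the starting point thus lies in that set, which proves (a).

(b) Given the CLWE dimension $k$, take $n=\lceil k^{2/\min(\alpha,\alpha+2\nu-1)}\rceil$. Then $n$ is polynomial in $k$, $k=o(p)$ and $k=o(\tau^2)$. Let $\sigma$ be as in Lemma 2.5. We describe one round of an algorithm and analyse it under (2.5).

Request $n$ pairs, and extend each regressor to $\tilde{\mathbf x}_i\in\mathbb R^p$ with independent standard normal coordinates. Draw $\rho$ from the law of $\sigma\chi_p$ conditioned on $k\le\rho^2\le\tau^2$. The conditioning event has probability tending to one. Draw a uniformly distributed $p\times p$ orthogonal matrix $\mathbf O$. Add $(\rho^2-k)^{1/2}\tilde x_{i,k+1}$ to the $i$th response, modulo one, and set $\mathbf x_i=\mathbf O\tilde{\mathbf x}_i$.

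The new responses are $\mathbf z=\mathbf X\mathbf w+\boldsymbol\zeta\pmod 1$, where

$$\mathbf w=\mathbf O\tilde{\mathbf w},\qquad\tilde{\mathbf w}=(k^{1/2}\mathbf w_0^{\mathrm T},(\rho^2-k)^{1/2},0,\dots,0)^{\mathrm T}.$$

The matrix $\mathbf X$ is standard Gaussian and independent of $(\rho,\mathbf O,\boldsymbol\zeta)$. The law of $\mathbf w$ is within $o(1)$ of $N(\mathbf 0,\sigma^2\mathbf I)$ in total variation. Apply Lemma 2.5 and compute $\hat{\mathbf w}=\mathbf T(\mathbf X,\mathbf y)-\boldsymbol\beta^\circ$.

By (2.6), with probability at least $\kappa-o(1)$,

$$\|\hat{\mathbf w}-\mathbf w\|\le(1-\kappa)\tau\quad\text{and}\quad\|\mathbf w\|\ge(1-3\kappa/4)\tau.$$

On this event $\hat{\mathbf w}\neq\mathbf 0$, and the cosine $\chi$ of its angle with $\mathbf w$ satisfies

$$\chi^2\ge1-(1-\kappa)^2/(1-3\kappa/4)^2>0.\tag{2.10}$$

Let $\mathbf v$ consist of the first $k$ coordinates of $\mathbf O^{\mathrm T}\hat{\mathbf w}/\|\hat{\mathbf w}\|$, with $\mathbf v=\mathbf 0$ if $\hat{\mathbf w}=\mathbf 0$. The round returns $\mathbf H=\rho^2\mathbf v\mathbf v^{\mathrm T}$.

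Given $(\mathbf w,\hat{\mathbf w})$, the matrix $\mathbf O$ is uniform among the orthogonal matrices that map $\tilde{\mathbf w}$ to $\mathbf w$. The component of $\mathbf O^{\mathrm T}\hat{\mathbf w}$ orthogonal to $\tilde{\mathbf w}$ therefore has a uniform direction. For $\hat{\mathbf w}\ne\mathbf 0$ this gives

$$\mathrm E(\mathbf H\mid\mathbf w,\hat{\mathbf w})=\rho^2\frac{1-\chi^2}{p-1}\mathbf I_k+k\frac{p\chi^2-1}{p-1}\mathbf w_0\mathbf w_0^{\mathrm T}.$$

By (2.10), $\mathrm E\mathbf H=\lambda\mathbf I_k+\mu\mathbf w_0\mathbf w_0^{\mathrm T}$ for scalars $\lambda$ and $\mu$, with $\mu\ge ck$ for large $k$.

The Frobenius norm of $\mathbf H$ is at most $\tau^2$. The average of $\lceil\tau^4\rceil$ independent rounds thus differs from $\mathrm E\mathbf H$ by $O_p(1)$ in norm. By the Davis–Kahan inequality, its leading unit eigenvector $\hat{\mathbf w}_0$ is within $O_p(1/k)$ of $\mathbf w_0$ or of $-\mathbf w_0$.

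Finally, average $\cos\{2\pi(z\pm k^{1/2}\mathbf x^{\mathrm T}\hat{\mathbf w}_0)\}$ over $k$ fresh pairs, once for each sign. Under (2.5), one of the two averages is $e^{-\pi^2/8}+o_p(1)$. If $z$ is uniform and independent of $\mathbf x$, both are $o_p(1)$. This distinguishes the two cases in polynomial time. $\square$

**Proof of Theorem 2.3.** (a) We have $\mathbf A\ge N\mathbf I$ and $\|\mathbf x_i\|\le1$. Hence $\delta_n$ and $\eta_n=\max_i\|\mathbf A^{-1/2}\mathbf x_i\|$ are at most $N^{-1/2}\le p^{-2}$.

Condition (A1) follows from (B1). Condition (A2) holds because $|\mathbf x_i^{\mathrm T}\boldsymbol\beta|\le1$ on $\Theta$. The prior density equals $2^{-p}$ within distance $1/2$ of $\boldsymbol\beta_0$, and $p(\log p)^{1/2}\delta_n\to0$, so (A3) holds with Lipschitz constant zero. Condition (A4) holds because $p^{3/2}(\log p)^{1/2}\eta_n\to0$ and $\operatorname{tr}\mathbf A\le n$.

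We obtain (2.1) and (2.2) from Lemma 2.4 with $r_0=1/(4M^2)$. Its hypotheses follow from Lemma 2.6, since $p^2/N\to0$ and $(\det\mathbf A)^{1/2}\operatorname{vol}(\Theta)\le n^{p/2}2^p=e^{o(N)}$.

(b) Valiant and Vazirani (1986) showed that NP = RP if a randomized polynomial-time algorithm finds, with probability bounded away from zero, the satisfying assignment of every Boolean formula that has exactly one.

Write such a formula with NOT and AND gates, and give each input and each gate a variable in $\{0,1\}$. Express $x'=\neg x$ as $x+x'=1$. Express $x''=x\wedge x'$ as $x+x'=2x''+x'''$, with a new binary variable $x'''$. Require the output to equal one. Adding variables constrained to be zero if necessary, we obtain a system with $p$ large, at most $p$ equations and a unique binary solution.

Let $\mathbf V$ be its coefficient matrix, and obtain $\boldsymbol\beta_0$ by subtracting $1/2$ from each coordinate of the solution. The pair $(\mathbf V,\boldsymbol\beta_0)$ is admissible, and $\mathbf V\boldsymbol\beta_0$ is known from the right-hand sides.

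We can sample from $f$ by rejection from $\varphi_s$. The responses at the rows of $\mathbf V/20$ can therefore be simulated. At the $j$th coordinate vector, use $\frac12+\epsilon_i$ in place of $\beta_{0j}+\epsilon_i$. This changes the location by $0$ or $1$. Since $g$ is periodic and $f$ is even,

$$\int f(z)\log\{f(z)/f(z\pm1)\}\,\mathrm dz=1/(2s^2).\tag{2.11}$$

The relative entropy between the simulated and genuine samples is thus at most $n/(2s^2)=1/(2n)$. Applying $\mathbf T$ to the simulated sample and taking signs recovers the assignment with probability bounded away from zero.

For the last assertion, the linearization implies $\|\mathbf T-\boldsymbol\beta_0\|=O_p(\delta_np^{1/2})=o_p(1)$. $\square$

### 2.4. Some remarks

**Remark 2.1.** If $f$ is fixed or $R$ is bounded, Corollary 2.1(a) gives $p^*\ge cn$. Then (2.1) holds under (B1)–(B3) alone. Corollary 2.1(b) shows that the general bound on $p^*$ has the best possible order.

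For example, take $R=s=p^{1/2}$. The normalized prior density exceeds $5^{-p}$, as in Ghosal's positivity condition (2.3). The posterior is consistent if $\limsup(p\log p)/n<2J$ and inconsistent if $\liminf(p\log p)/n>2J$.

**Remark 2.2.** Ghosal's Theorem 2.1 needs a qualification when $f$ varies with $n$. In the construction for Theorem 2.3, let $\mathbf V$ have no rows, which gives the balanced $p$-population problem. Conditions (A1)–(A4) still hold with constants independent of $n$. By (2.11), however, the laws of the data at any two points of $\{-\frac12,\frac12\}^p$ are within $o(1)$ in total variation. The posterior cannot be consistent at both.

The reason is that the lower Hellinger bound in his equation (3.14) does not follow uniformly from the constants in (A1). This does not affect a fixed $f$. The admissible examples also lack that uniform bound, which is why we proved their normality directly.

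**Remark 2.3.** A draw from the posterior is itself an estimator, and (2.1) holds along arbitrary sequences of true values. Under the respective complexity assumptions, Theorems 2.2(b) and 2.3(b) therefore also exclude polynomial-time samplers whose expected total variation distance from the posterior stays uniformly bounded away from one.

## 3. Proof of the lemmas

**Proof of Lemma 2.1.** (a) Put $t=M^{-2}$. Taylor's theorem gives

$$\int h'(z)\{f(z-t)-f(z)\}\,\mathrm dz\le-\gamma t+Mt^2/2\le-M^{-3}/2.$$

Also,

$$\int h'(z)^2\{f(z-t)+f(z)\}\,\mathrm dz\le3\gamma+2M^2t^2\le5M.$$

By the Cauchy–Schwarz inequality, $\|f(\cdot-t)-f\|_1\ge c_0:=1/(20M^7)$.

Convolution contracts $L^1$, so $\|f-f_{r\sqrt m}\|_1\le m\|f-f_r\|_1$ for each positive integer $m$. Since $\|f_\rho'\|_1\le1/\rho$, the triangle inequality gives

$$c_0\le2m\|f-f_r\|_1+t/(r_1\sqrt m).$$

Choose $m$ so that the last term is at most $c_0/2$, and apply Pinsker's inequality.

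(b) On an interval $I_j=[jr,(j+1)r)$ we have $f_r\ge(5r)^{-1}\int_{I_j}f$. A continuously differentiable function $\psi$ satisfies $r\sup_{I_j}|\psi|\le\int_{I_j}(|\psi|+r|\psi'|)$. Summing over $j$, we obtain

$$\int f|\psi|/f_r\le5(\|\psi\|_1+r\|\psi'\|_1).\tag{3.1}$$

Write $\xi=\xi_1(r)$ and $D=D(r)$. Taking $\psi=f$ gives $\mathrm Ee^\xi\le e^\Lambda$, where $\Lambda=\log\{5(1+rM^{1/2})\}$. Hence $P(\xi>\Lambda+x)\le e^{-x}$ for $x\ge0$. Since $\mathrm Ee^{-\xi}=1$, we also have $\mathrm E\xi_-\le1$ and $\mathrm E\xi_-^2\le2$. Therefore

$$\mathrm E\xi_+^2\le2\Lambda\,\mathrm E\xi_++2\,\mathrm E(\xi-\Lambda)_+^2\le2\Lambda(D+1)+4.$$

Together with $D\ge d$, this proves the moment bound.

For $0<\lambda\le1$ and all real $x$, we have $e^{-\lambda x}\le1-\lambda x+\lambda^2(x_+^2/2+e^{-x})$. Thus, for some $C\ge1$,

$$\mathrm Ee^{-\lambda\xi}\le\exp\{-\lambda D+C\lambda^2D\log(e+r)\}.$$

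Markov's inequality with $\lambda=\theta/\{2C\log(e+r)\}$ gives the probability bound.

(c) The function $\log f_r(z)+z^2/(2r^2)$ is the logarithm of a Laplace transform, and so is convex. Consequently

$$\log\frac{f_r(z)}{f_r(z+t)}\le|t|\frac{|f_r'(z)|}{f_r(z)}+\frac{t^2}{2r^2}.$$

Since $\|f_r'\|_1\le1/r$ and $\|f_r''\|_1\le1/r^2$, inequality (3.1) with $\psi=f_r'$ gives $\int f|f_r'|/f_r\le10/r$. Put $z=\epsilon_1$ and $t=\rho Z$, and take expectations. $\square$

**Proof of Lemma 2.2.** We average over the design while holding the errors fixed. By (B2), if $\|\mathbf b\|=\rho$, then

$$\mathrm E\{L(\mathbf b)\mid\boldsymbol\epsilon\}=\prod_{i=1}^n\frac{f_\rho(\epsilon_i)}{f(\epsilon_i)}=\exp\Big\{-\sum_{i=1}^n\xi_i(\rho)\Big\}.\tag{3.2}$$

We also use the volume bound

$$n^{p/2}\operatorname{vol}\{\|\mathbf b\|\le r\}\le r^p(25n/p)^{p/2}=r^pe^{o(n)}.\tag{3.3}$$

By hypothesis, there is $0<\theta<1/4$ such that, for large $n$,

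$$p\log r\le(1-4\theta)nD(r),\qquad r_1\le r\le2R.\tag{3.4}$$

For $r<e$, this uses $D(r)\ge d$ and $p=o(n)$. The same facts show that $nD(r)/\log(e+r)\ge p/2$ throughout this range.

Put $R'=\min\{2R,(16S)^2\}$. Cover $\{r_1\le\|\mathbf b\|\le R'\}$ by the shells $\{re^{-\theta d}<\|\mathbf b\|\le r\}$, where $r$ runs through those values $R'e^{-j\theta d}$, $j\ge0$, that are at least $r_1$. By (B4), there are $e^{o(p)}$ shells. Lemma 2.1(b) shows that, except on an event of probability $e^{o(p)-cp}$,

$$\sum_i\xi_i(r)\ge(1-\theta)nD(r)$$

for all of these values of $r$.

For $\rho\le r$ we have $f_\rho\le(r/\rho)f_r$. Outside the exceptional event, (3.2)–(3.4) therefore bound the contribution of each shell to $n^{p/2}\mathrm E(\int L\mid\boldsymbol\epsilon)$ by

$$\exp\{o(n)+p\log r+\theta dn-(1-\theta)nD(r)\}\le\exp\{o(n)-2\theta dn\}.$$

Summation over the shells and the conditional Markov inequality settle the region $\|\mathbf b\|\le R'$.

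It remains to treat $\rho=\|\mathbf b\|\ge(16S)^2$. Let $G$ be the event that $f(\epsilon_i)\ge1/S$ for at least $n/4$ indices. Then $P(G)\to1$. At each such index, $f_\rho(\epsilon_i)/f(\epsilon_i)\le S/\rho$, while each unrestricted factor in (3.2) has mean one. Summing over the sets of $\lceil n/4\rceil$ indices gives

$$\mathrm E\{1_GL(\mathbf b)\}\le2^n(S/\rho)^{n/4}\le\rho^{-n/8}.$$

Integration in polar coordinates and (3.3) yield

$$n^{p/2}\,\mathrm E\Big(1_G\int_{\|\mathbf b\|\ge(16S)^2}L\Big)\le e^{o(n)}\frac{p}{n/8-p}(16S)^{2p-n/4}\le e^{-cn}.$$

Another application of Markov's inequality completes the proof. $\square$

**Proof of Lemma 2.3.** Work on the event $n\mathbf I/2\le\mathbf A\le2n\mathbf I$. For a unit vector $\mathbf v$, the variables $\{h''(\epsilon_i)+\gamma\}(\mathbf x_i^{\mathrm T}\mathbf v)^2$ are independent, centred and uniformly subexponential. Bernstein's inequality on a $1/4$-net of the sphere gives $\omega(0)=O_p\{(p/n)^{1/2}\}$. By (B1),

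$$\omega(r)\le\omega(0)+\frac{2M}n\sup_{\|\mathbf b\|\le r,\,\|\mathbf v\|=1}\sum_i\min(2,|\mathbf x_i^{\mathrm T}\mathbf b|)(\mathbf x_i^{\mathrm T}\mathbf v)^2.\tag{3.5}$$

Fix $0<\kappa<1$ and choose $K$ with $\mathrm E(|Z|-K)_+^2\le\kappa^2$. For a unit vector $\mathbf v$, put

$$F(\mathbf v)=\Big\{\sum_i(|\mathbf x_i^{\mathrm T}\mathbf v|-K)_+^2\Big\}^{1/2}.$$

This is a $1$-Lipschitz function of $\mathbf X$ with mean at most $\kappa n^{1/2}$. Hence $P\{F(\mathbf v)>2\kappa n^{1/2}\}\le e^{-\kappa^2n/2}$. The sphere has a $\kappa$-net of size at most $(3/\kappa)^p=e^{o(n)}$, and $F$ is $2n^{1/2}$-Lipschitz in $\mathbf v$. Thus $\sup F\le4\kappa n^{1/2}$ with probability tending to one.

Since $x^2\le2K^2+2(|x|-K)_+^2$, the supremum in (3.5) is then at most $n(4K^2r+64\kappa^2)$. Choosing first $\kappa$ and then $r_0$ small proves the first assertion.

For the second, Hölder's inequality bounds that supremum by $r\sup_{\|\mathbf v\|=1}\sum_i|\mathbf x_i^{\mathrm T}\mathbf v|^3$. The function $(\sum_i|\mathbf x_i^{\mathrm T}\mathbf v|^3)^{1/3}$ is a norm in $\mathbf v$. For unit $\mathbf v$, it is $1$-Lipschitz in $\mathbf X$ and has mean at most $2n^{1/3}$. Gaussian concentration on a $1/2$-net shows that its supremum is $O_p(n^{1/3}+p^{1/2})=O_p(n^{1/3})$. $\square$

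**Proof of Lemma 2.4.** Put $\mathcal L(\mathbf u)=\log L(\mathbf A^{-1/2}\mathbf u)$ and $U=\{\|\mathbf A^{-1/2}\mathbf u\|\le r_0\}$. Fix a large $B$ and let $F=\{\|\mathbf u\|\le Bp^{1/2}\}$. With probability tending to one, $F$ lies in the interior of $U$, the function $\mathcal L$ is strictly concave on $U$, and

$$\boldsymbol\Delta^{\mathrm T}\mathbf u-\tfrac34\gamma\|\mathbf u\|^2\le\mathcal L(\mathbf u)\le\boldsymbol\Delta^{\mathrm T}\mathbf u-\tfrac14\gamma\|\mathbf u\|^2,\qquad\mathbf u\in U.\tag{3.6}$$

By symmetry and Jensen's inequality, $\int_{\|\mathbf u\|^2\le p}e^{\mathcal L}\ge e^{-Mp}$.

Since $\mathrm E\|\boldsymbol\Delta\|^2=\gamma p$, the event $\|\boldsymbol\Delta\|\le\gamma Bp^{1/2}/8$ has probability at least $1-64M/B^2$. We work on this event and let $B\to\infty$ at the end. On $U\setminus F$ we then have $\mathcal L(\mathbf u)\le-\gamma\|\mathbf u\|^2/8$. For $B$ large, it follows that

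$$\int_{U\setminus F}e^{\mathcal L}\le e^{-\gamma B^2p/16}(16\pi/\gamma)^{p/2}\le e^{-(M+1)p}.$$

Together with (2.7), this shows that the posterior mass outside $F$ tends to zero. Moreover, $\mathcal L<0=\mathcal L(\mathbf 0)$ at all parameter values outside $F$. The global maximizer $\hat{\mathbf u}$ therefore exists, is unique and lies in $F$. This proves (2.1).

The quadratic $\boldsymbol\Delta^{\mathrm T}\mathbf u-\gamma\|\mathbf u\|^2/2$ satisfies the bounds (3.6) on all of $\mathbb R^p$. Hence $\Phi=N(\gamma^{-1}\boldsymbol\Delta,\gamma^{-1}\mathbf I)$ also gives vanishing mass to the complement of $F$. Put

$$\psi(\mathbf u)=\mathcal L(\mathbf u)-\boldsymbol\Delta^{\mathrm T}\mathbf u+\gamma\|\mathbf u\|^2/2.$$

Since $\nabla\psi(\mathbf 0)=\mathbf 0$, on $F$ we have

$$\|\nabla\psi\|\le\lambda_n:=Bp^{1/2}\omega(B\delta_np^{1/2})\to_p0.$$

In particular, $\|\gamma\hat{\mathbf u}-\boldsymbol\Delta\|=\|\nabla\psi(\hat{\mathbf u})\|\le\lambda_n$.

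Extend $\psi$ from $F$ to a $\lambda_n$-Lipschitz function on $\mathbb R^p$, and subtract its mean under $\Phi$ to obtain $\bar\psi$. Jensen's inequality and Gaussian concentration give

$$\int(e^{\bar\psi}-1)^2\,\mathrm d\Phi\le e^{2\lambda_n^2/\gamma}-1\to_p0.$$

On $F$, the posterior is proportional to $e^{\bar\psi}\,\mathrm d\Phi$. Both distributions give $F$ mass tending to one, so (2.2) follows. $\square$

**Proof of Lemma 2.5.** We use randomized Gaussian rounding in the manner of Peikert (2010). Put $t^2=\kappa s^2/4$ and $\boldsymbol\Sigma=s^2\mathbf I_n-\sigma^2\mathbf X\mathbf X^{\mathrm T}$. Since $\|\mathbf X\|^2/n\to_p1$, the matrix $\boldsymbol\Sigma-t^2\mathbf I_n$ is positive definite with probability tending to one. If it is not, return zeros.

Otherwise, draw $\mathbf Y\sim N(\mathbf 0,\boldsymbol\Sigma-t^2\mathbf I_n)$. Independently for each $i$, choose $y_i^\circ\in z_i+\mathbb Z$ with probability proportional to $\varphi_t(y_i^\circ-Y_i)$. Draw $\boldsymbol\beta^\circ$ uniformly from the ball of radius $R/2$. Return $\mathbf y=\mathbf y^\circ+\mathbf X\boldsymbol\beta^\circ$ and $\boldsymbol\beta^\circ$.

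By Poisson summation, $\sum_j\varphi_t(x+j)=1+O(e^{-2\pi^2t^2})$ uniformly in $x$. The product of the $n$ normalizing constants in the rounding step is therefore $1+o(1)$, uniformly. Given $(\mathbf X,\mathbf w)$, the vector $\mathbf z$ has density $\prod_ig(z_i-\mathbf x_i^{\mathrm T}\mathbf w)$ on $[0,1)^n$. Integrating out $\mathbf Y$, we find that $\mathbf y^\circ$ has conditional density

$$\{1+o(1)\}\,\phi(\mathbf y^\circ;\mathbf 0,\boldsymbol\Sigma)\prod_ig(y_i^\circ-\mathbf x_i^{\mathrm T}\mathbf w).$$

Put $\boldsymbol\epsilon=\mathbf y^\circ-\mathbf X\mathbf w$ and integrate over $\mathbf w$. Because $\boldsymbol\Sigma+\sigma^2\mathbf X\mathbf X^{\mathrm T}=s^2\mathbf I_n$, the density of $\boldsymbol\epsilon$ given $\mathbf X$ is

$$\{1+o(1)\}\prod_i\varphi_s(\epsilon_i)g(\epsilon_i),$$

uniformly. It is thus within $o(1)$ of $\prod_if(\epsilon_i)$ in $L^1$.

Finally, $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon$ with $\boldsymbol\beta=\boldsymbol\beta^\circ+\mathbf w$. Given $(\mathbf X,\mathbf w,\boldsymbol\epsilon)$, the vector $\boldsymbol\beta$ is uniform on the ball of radius $R/2$ about $\mathbf w$. Its total variation distance from the uniform law on the centred ball is at most

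$$1-(1-2\|\mathbf w\|/R)_+^p\le2p\|\mathbf w\|/R.$$

The mean of this bound is at most $2p\tau/R$, which tends to zero. $\square$

**Proof of Lemma 2.6.** The observations form at most $2p$ groups of size $N$. The observations in group $l$ share a regressor $\mathbf x_{(l)}$ of norm at most one. By Chebyshev's inequality, the group averages of $h''(\epsilon_i)+\gamma$ are simultaneously $O_p\{(p/N)^{1/2}\}$. Also, $|h''(\epsilon_i-\mathbf x_i^{\mathrm T}\mathbf b)-h''(\epsilon_i)|\le M\|\mathbf b\|$. These two facts give the bound on $\omega$.

Let $G_l(t)$ be the average of $h(\epsilon_i-t)-h(\epsilon_i)$ over group $l$. The second moment of $h'(\epsilon_1-t)$ is bounded for $|t|\le2$, so

$$\mathrm E\sup_{|t|\le2}|G_l(t)-\mathrm EG_l(t)|\le\int_{-2}^2\mathrm E|G_l'(t)-\mathrm EG_l'(t)|\,\mathrm dt\le CN^{-1/2}.$$

Since $\mathrm Ee^{2\pi\mathrm i\epsilon_1}\to e^{-\pi^2/8}$, Pinsker's inequality gives

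$$-\mathrm EG_l(t)\ge\tfrac12|\mathrm Ee^{2\pi\mathrm i\epsilon_1}|^2\,|1-e^{2\pi\mathrm it}|^2\ge c\operatorname{dist}(t,\mathbb Z)^2.$$

Hence, uniformly for $\mathbf b\in\Theta-\boldsymbol\beta_0$,

$$\log L(\mathbf b)\le-cN\sum_l\operatorname{dist}(\mathbf x_{(l)}^{\mathrm T}\mathbf b,\mathbb Z)^2+O_p(pN^{1/2}).\tag{3.7}$$

The remainder is $o_p(N)$, so it suffices to bound the sum away from zero on $\Gamma$.

Put $r_2=\min(r_0,1/10)$ and let $\mathbf b\in\Gamma$. If $\mathbf b$ is farther than $r_2$ from $\mathbb Z^p$, the coordinate vectors contribute at least $r_2^2$ to the sum.

Otherwise, $\|\mathbf b-\mathbf m\|\le r_2$ for some integer vector $\mathbf m$, which is non-zero because $\|\mathbf b\|>r_0$. The coordinates of $\boldsymbol\beta_0+\mathbf m$ lie in $\frac12+\mathbb Z$ and have absolute value at most $1.1$. Thus $\boldsymbol\beta_0+\mathbf m\in\{-\frac12,\frac12\}^p$. By admissibility, some row $\mathbf v^{\mathrm T}$ of $\mathbf V$ satisfies $1\le|\mathbf v^{\mathrm T}\mathbf m|\le5$. Since $|\mathbf v^{\mathrm T}(\mathbf b-\mathbf m)|\le1/2$, we obtain

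$$1/40\le|\mathbf v^{\mathrm T}\mathbf b|/20\le11/40.$$

This row contributes at least $1/1600$ to the sum in (3.7). $\square$
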